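# A Short Proof of the Tour Partitioning Guarantees for Minimizing Fuel Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaur, Mudgal and Singh showed that partitioning a traveling salesperson tour approximates four variants of the metric cumulative vehicle routing problem within factors 2.5, 2.5, 3.186 and 4. We give one short proof for all four variants, which yields the factors 2.5, 2.5, 2.5 and 3.5 for the same deterministic algorithm. It rests on a telescoping identity that removes the cargo on trips to the depot from the analysis. The only outside result used is Christofides' algorithm.

*Keywords:* Approximation Algorithms, Cumulative Vehicle Routing, Tour Partitioning, Regret Distance

## 1. Introduction

A loaded vehicle burns more fuel than an empty one. A vehicle that collects goods must therefore decide how often to unload: frequent returns to the depot add distance, and infrequent ones add weight. The cumulative vehicle routing problem (CumVRP) of Kara et al. [11] models this trade-off with a cost that is linear in the load. Gaur, Mudgal and Singh [7] proved that the best way of cutting a good traveling salesperson tour into trips is within a constant factor of optimal. This note gives a simpler proof of their theorem.

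### 1.1. Cumulative VRPs

**Input.** The vertices $0,1,\dots,n$ have symmetric nonnegative distances $c(i,j)$ obeying the triangle inequality. Vertex $0$ is the depot, where a vehicle of capacity $Q\in(0,\infty]$ starts. Each vertex $i\ge1$ holds an indivisible object of weight $0<w_i\le Q$. We write

$$d_i=c(0,i),\qquad D=\sum_{i=1}^n w_id_i,$$

and read $1/\infty$ as $0$.

**Fuel Consumption Model.** Moving a unit distance with load $z$ costs $a+bz$, for given $a,b>0$.

**Feasible Solution.** A solution $S$ is a collection of any number of directed cycles $C_1,\dots,C_k$ through the depot, with every other vertex on exactly one of them. It is feasible if no cycle collects weight more than $Q$.

**Cost Function and Objective.** Let $|C_j|$ be the length of $C_j$, and let $d_i^S$ be the distance that object $i$ rides to the depot. The fuel consumed is

$$f(S)=a\sum_{j=1}^k|C_j|+b\sum_{i=1}^n w_id_i^S .$$

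Its minimum over feasible solutions is denoted by $\mathrm{OPT}$.

### 1.2. Our contributions

We prove the main theorem of [7] (Theorem 7 there), with the following factors.

| Variant | Weights | Capacity | Factor in [7] | Factor proved here |
|---|---|---|---|---|
| EQ-INF-FM | equal | infinite | 2.5 | 2.5 |
| UNEQ-INF-FM | arbitrary | infinite | 2.5 | 2.5 |
| EQ-CAP-FM | equal | finite | 3.186 | 2.5 |
| UNEQ-CAP-FM | arbitrary | finite | 4 | 3.5 |

From an $\alpha$-approximate tour, the factors are $\alpha+1$ in the first three rows and $\alpha+2$ in the last. We claim no new best approximation factor (see Section 2). The contribution is the proof.

The idea is to pay at the outset for moving every object straight to the depot, at cost $bD$, and afterwards to charge the cargo only for its detours. A direct return to the depot is not a detour, so its load never has to be estimated. One random cutting of the tour then handles all four variants. The proof does not split objects, treat heavy objects separately, reverse subtours, or partition a second time.

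## 2. Previous Work

Averaging over shifted partitions of a tour is due to Haimovich and Rinnooy Kan [10]; see also [2]. Altinkemer and Gavish [1] extended the method to unequal weights. Computing the best partition by dynamic programming goes back to Beasley [3].

The proof in [7] replaces each object by many equal pieces and applies the partitioning theorem of [10, 2] with an artificial capacity. It averages over the two directions of each subtour and then reassembles the objects. Finally, it partitions the subtours again, using [1] or [10, 2], to enforce the true capacity.

The closest later work is that of Zhao and Xiao [12], which builds on [9, 8]. They give randomized algorithms with factor $\alpha+2$ for indivisible demands and $\alpha+1$ for splittable demands, even when the demands are stochastic. For known indivisible demands they reach $3.194$ using LP rounding, a factor we do not match. Their vehicle starts with a uniformly random load below a threshold. Its mean load on a tour edge is then half the threshold, so one direction of travel suffices. We use this device too.

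Their analysis for indivisible demands, even in its basic form, serves demands above the threshold separately and computes the expected cargo cost of the extra depot visits. This produces terms quadratic in the weights, which must then be bounded [12, Lemmas 7 and 8]. The factor $\alpha+1$ comes from a second algorithm, which may split demands. Lemma 1 below makes these steps unnecessary in our setting.

The detour lengths in that lemma are the *regret distances* of Friggstad and Swamy [6, Fact 2.1], directed toward the depot. They are closely related to the excess of a path [4]. What we add is their use in accounting for the cargo in a tour partition.

## 3. Our Results

In EQ-CAP-FM we round $Q$ down to a multiple of the common weight, which does not change the feasible solutions. Let $C^*$ be a shortest traveling salesperson tour. We begin with the lower bound of [7], which extends that of [10].

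**Theorem 1.** *Let $T=\max(|C^*|,\,2D/Q)$. Then $\mathrm{OPT}\ge aT+bD$.*

**Proof:** The cycles of a feasible solution $S$ can be concatenated and shortcut to a tour, so their total length is at least $|C^*|$. Each $C_j$ has $|C_j|\ge 2d_i$ for all its objects $i$, and their weights sum to at most $Q$. Hence $|C_j|\ge\sum_{i\in C_j\setminus\{0\}}2w_id_i/Q$, and the total length is also at least $2D/Q$. Finally, $d_i^S\ge d_i$ for every $i$. ∎

Fix a tour $C$ and number the vertices so that $C=(0,1,\dots,n,0)$. Cutting some of the edges $e_i=(i,i+1)$, $1\le i<n$, divides $1,\dots,n$ into intervals called *clusters*. We identify this *partition* $P$ with the solution that serves each cluster $[s,t]$ by the cycle $(0,s,s+1,\dots,t,0)$. Let $z_i$ be the load carried along $e_i$. Set $z_i=0$ if $e_i$ is cut, and set $z_0=0$.

The *detour* of $e_i$ is

$$\rho_i=c(i,i+1)+d_{i+1}-d_i .$$

By the triangle inequality and by telescoping,

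$$\rho_i\ge0,\qquad \sum_{i=1}^{n-1}\rho_i=|C|-2d_1\le|C|. \tag{1}$$

**Lemma 1.** *Every partition $P$ of $C$ satisfies*

$$f(P)\le a|C|+bD+b\sum_{i=1}^{n-1}z_i\rho_i+2a\sum_{e_i\text{ cut}}\min(d_i,d_{i+1}).$$

**Proof:** An object $j$ in a cluster ending at $t$ rides the distance

$$c(j,j+1)+\dots+c(t-1,t)+d_t=d_j+\rho_j+\dots+\rho_{t-1}.$$

Multiplying by $w_j$ and summing gives $\sum_j w_jd_j^P=D+\sum_i z_i\rho_i$. The total length of the cycles is $|C|$ plus, for each cut edge $e_i$, the amount $d_i+d_{i+1}-c(i,i+1)$. By the triangle inequality this amount is at most $2\min(d_i,d_{i+1})$. ∎

Put $\Delta=2aD/Q$ for UNEQ-CAP-FM, and $\Delta=0$ for the other three variants.

**Theorem 2.** *For every real $q$ with $0<q\le Q$, some feasible partition $P$ of $C$ satisfies*

$$f(P)\le\Big(a+\frac{bq}{2}\Big)\Big(|C|+\frac{2D}{q}\Big)+\Delta .$$

**Proof:** Choose $r_0$ uniformly from $[0,q)$ and set $r_i=(r_{i-1}+w_i)\bmod q$. Each $r_i$ is uniform on $[0,q)$. Cut $e_i$ if

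- (i) $r_{i-1}+w_i\ge q$, or
- (ii) the variant is UNEQ-CAP-FM and $r_i+w_{i+1}>Q$.

*Loads.* We have $z_i\le r_i$ for $0\le i<n$. This is clear if $i=0$ or $e_i$ is cut. Otherwise (i) fails, and by induction $z_i=z_{i-1}+w_i\le r_{i-1}+w_i=r_i$.

*Feasibility.* Only finite $Q$ and clusters $[s,t]$ with $s<t$ need checking. Such a cluster has weight $z_{t-1}+w_t$, and $e_{t-1}$ is uncut. In UNEQ-CAP-FM, the failure of (ii) gives $z_{t-1}+w_t\le r_{t-1}+w_t\le Q$. In EQ-CAP-FM, $z_{t-1}\le r_{t-1}<Q$, and both $z_{t-1}$ and $Q$ are multiples of $w_t$. So again $z_{t-1}+w_t\le Q$.

*Cost.* Since $\mathbb E[z_i]\le \mathbb E[r_i]=q/2$, (1) gives $\mathbb E\big[\sum_i z_i\rho_i\big]\le q|C|/2$. Event (i) has probability at most $w_i/q$. Event (ii) implies $r_i/q\ge r_i/Q>1-w_{i+1}/Q$, so it has probability at most $w_{i+1}/Q$. In Lemma 1, bound the minimum by $d_i$ for a cut of type (i), and by $d_{i+1}$ for a cut of type (ii). Then

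$$\mathbb E[f(P)]\le a|C|+bD+\frac{bq}{2}|C|+\frac{2aD}{q}+\Delta .$$

The right side equals the claimed bound, and some outcome costs no more than the mean. ∎

**Theorem 3.** *Let $\alpha\ge1$ and $|C|\le\alpha|C^*|$. The cheapest feasible partition of $C$ costs at most $(\alpha+1)\,\mathrm{OPT}$ for EQ-INF-FM, UNEQ-INF-FM and EQ-CAP-FM, and at most $(\alpha+2)\,\mathrm{OPT}$ for UNEQ-CAP-FM. In particular, these problems have deterministic polynomial-time approximation algorithms with factors $2.5$, $2.5$, $2.5$ and $3.5$, respectively.*

**Proof:** Take $q=\min\big(Q,\,2a/(\alpha b)\big)$, and write $x=bq/2$ and $R=2D/q$, so that $xR=bD$. Theorems 1 and 2 give a feasible partition $P$ with

$$\mathrm{OPT}\ge aT+xR,\qquad f(P)\le(a+x)(\alpha T+R)+\Delta .$$

Now

$$(\alpha+1)(aT+xR)-(a+x)(\alpha T+R)=(a-\alpha x)(T-R).$$

The right side is nonnegative. Indeed, if $q=2a/(\alpha b)$ then $a=\alpha x$. Otherwise $q=Q<2a/(\alpha b)$, so $a>\alpha x$ and $R=2D/Q\le T$. Therefore

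$$f(P)\le(\alpha+1)\,\mathrm{OPT}+\Delta .$$

In the first three variants $\Delta=0$, and in the fourth $\Delta\le aT\le\mathrm{OPT}$.

Christofides' algorithm [5] finds, in any finite metric and in polynomial time, a tour of length at most $1.5|C^*|$. The cheapest feasible partition of that tour is computed in Section 3.1. ∎

**Remarks.**

1. For general $\alpha$, the factors in [7] are $\alpha+1$ for infinite capacity and
$$1+\tfrac12\Big(\alpha+\sqrt{\alpha^2+4\alpha}\Big),\qquad 1+\tfrac12\Big(\alpha+1+\sqrt{(\alpha+1)^2+4\alpha}\Big)$$
for EQ-CAP-FM and UNEQ-CAP-FM. The last two exceed $\alpha+1$ and $\alpha+2$, so Theorem 3 implies these guarantees for every $\alpha$. With a $(1+\epsilon)$-approximate tour, it gives $2+\epsilon$ and $3+\epsilon$ in place of $2.618+\epsilon$ and $3.414+\epsilon$.

2. The intermediate bounds of [7] (Theorems 5 and 6 there) also follow. For any $\beta>0$, setting $1/q=1/Q+b/(\beta a)$ in Theorem 2 gives
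$$f(P)\le\Big(1+\frac2\beta\Big)bD+\Big(1+\frac\beta2\Big)a|C|+\frac{2aD}{Q}+\Delta .$$

3. Theorem 3 extends to $a=0$ or $b=0$ by continuity, since both costs being compared are minima of finitely many linear functions of $(a,b)$.

### 3.1. Computing the optimal partition

We use the standard dynamic program [3, 7]. Let $W(s,t)=w_s+\dots+w_t$, and let $F(s,t)$ be the fuel needed to serve the cluster $[s,t]$. Appending vertex $t+1$ lengthens the cycle, and the ride of each earlier object, by $\rho_t$. Thus

$$F(s,s)=(2a+bw_s)d_s,\qquad F(s,t+1)=F(s,t)+\big(a+bW(s,t)\big)\rho_t+bw_{t+1}d_{t+1}.$$

Let $M(t)$ be the least cost of a feasible partition of $1,\dots,t$, with $M(0)=0$. Considering the last cluster gives

$$M(t)=\min\{\,M(s-1)+F(s,t)\;:\;1\le s\le t,\ W(s,t)\le Q\,\}.$$

All these values take $O(n^2)$ arithmetic operations, and the minimizing indices give a partition of cost $M(n)$. The algorithm of [7] may also reverse a cluster. That option cannot increase the minimum, so Theorem 3 applies to their algorithm as well.

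## 4. Conclusion

Once cargo is charged only for its detours, the classical shifting argument applies directly to fuel consumption. It gives CumVRP the factors $\alpha+1$ and $\alpha+2$ familiar from minimizing distance. The argument relies on unlimited returns to the depot, so it does not address the question in [7] about a prescribed number of offloads.
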